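\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Hg}{\mathcal{H}^{g}}
\newcommand{\hs}{\widehat{\sigma}_n}

\title{Cram\'er type moderate deviations for trimmed $L$-statistics without smoothness: the exceptional sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
{\small We study heavily trimmed $L$-statistics with a positive Lipschitz weight function, assuming only that the quantile function $F^{-1}$ is not constant between the trimming levels. For every such $F$, the Studentized statistic has normal tails at $x\to\infty$, $x=O(\sqrt{\log n})$, along a set of sample sizes of logarithmic density one. This zone can hardly be widened: a regularly growing zone $z_n=o(n^{1/6})$ is attained by every such $F$ along some subsequence if and only if $\sum 1/(nz_n^2)=\infty$. We describe exactly which sets of sample sizes can be exceptional. We also find the least displacement of the trimming ranks that removes all exceptions and, for the standardized statistic, the exact Hausdorff size of the exceptional sets of trimming levels. Finally, we give a counterexample to the variance-normalized theorem of Gribkova (2016a) and find the sharp condition on the coefficients under which it holds.}

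\section{Introduction and main results}

Cram\'er's theorem says that the normal approximation to a sum of independent random variables keeps a small relative error far into the tails. How far depends on the moments of the summands \citep{petrov,saulis}, and Studentization greatly reduces the moment requirements \citep{jsw,shaozhou}. For $L$-statistics whose weight function is smooth on $(0,1)$, theorems of this type are due to \citet{vv} and \citet{bz}.

If fixed fractions $\alpha$ and $\beta$ of the sample are trimmed at its two ends, the role of the moments passes to the behaviour of $F^{-1}$ at $\alpha$ and $1-\beta$. Continuity at these points gives asymptotic normality of the trimmed mean, and a jump destroys it \citep{stigler}. The Cram\'er type theorems known to us all require a rate of continuity. \citet{cvv} assumed that $F^{-1}$ has a H\"older continuous derivative. \citet{g17} obtained the zone $o(n^{\eps/(4+2\eps)})$ from a local H\"older condition of order $\eps$. The weakest assumption is that of \citet{g16a} (see also \citealp{g16b}), who reached every zone $c\sqrt{\log n}$ provided that, for some $\eps>0$ and all real $t$,
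\begin{equation}\label{old}
F^{-1}\bigl(p+t\sqrt{\log n/n}\bigr)-F^{-1}(p)=O\bigl((\log n)^{-1-\eps}\bigr),\qquad p=\alpha,\ 1-\beta .
\end{equation}
Later results for Studentized robust means \citep{gss,oor} deal with truncation at a threshold or with vanishing trimming fractions, and do not cover heavy trimming.

In this article we drop \eqref{old} altogether and determine what has to be given up in return. One may omit some sample sizes, omit some trimming levels, or move the trimming ranks. In each case we prove a theorem for all non-degenerate $F$ and construct distributions which show that it is exact. The main tool is an approximation by a statistic Winsorized at levels that depend on the size of the deviation.

Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of $n$ independent observations with distribution function $F$. Put $F^{-1}(u)=\inf\{x:F(x)\ge u\}$, and let $\nu$ be the measure on $(0,1)$ with $\nu[a,b)=F^{-1}(b)-F^{-1}(a)$. Fix $0<\alpha<1-\beta<1$ and integers $k_n,m_n$ with $\alpha_n=k_n/n\to\alpha$ and $\beta_n=m_n/n\to\beta$. For a weight function $J$ put $c^0_{i,n}=n\int_{(i-1)/n}^{i/n}J(u)\,du$. The trimmed $L$-statistic with real coefficients $c_{i,n}$ and its centering constant are
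\[
L_n=n^{-1}\sum_{i=k_n+1}^{n-m_n}c_{i,n}X_{i:n},\qquad \mu_n=\int_{\alpha_n}^{1-\beta_n}J(u)F^{-1}(u)\,du .
\]
For an interval $H$ let
\[
\sigma^2(H)=\int_H\int_H\Gamma(u,v)\,\nu(du)\,\nu(dv),\qquad \Gamma(u,v)=J(u)J(v)(u\wedge v-uv).
\]
The usual asymptotic variance is $\sigma^2=\sigma^2([\alpha,1-\beta))$, and its plug-in estimator is
\[
\hs^2=\sum_{i,j=k_n+1}^{n-m_n-1}\Gamma(i/n,j/n)(X_{i+1:n}-X_{i:n})(X_{j+1:n}-X_{j:n}).
\]
For $J\equiv1$ this is the variance of the Winsorized sample. Put
\[
Y_n=\sqrt n\,(L_n-\mu_n),\qquad Z_n=Y_n/\sigma,\qquad T_n=Y_n/\hs ,
\]
with $T_n=0$ if $\hs=0$. The width of the zone is given by a positive sequence $z_n$. The following conditions are assumed throughout.

\smallskip
\noindent{\bf (i)} {\it $J$ is strictly positive and Lipschitz on $[0,1]$.}

\smallskip
\noindent{\bf (ii)} {\it $F^{-1}$ is not constant on $(\alpha,1-\beta)$.}

\smallskip
\noindent{\bf (iii)} {\it $z_n\uparrow\infty$ and $z_nn^{-1/6}\downarrow0$.}

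\smallskip
\noindent{\bf (iv)} {\it $e_n:=n^{-1/2}\sum_{i=k_n+1}^{n-m_n}|c_{i,n}-c^0_{i,n}|=o(1/z_n)$.}

\smallskip
If the monotonicity in (iii) holds only from some $n_0$ on, as for $\sqrt{\log n}$, we replace the earlier terms by $z_{n_0}$. Let $\Phi$ be the standard normal distribution function. We say that random variables $V_n$ have {\it normal tails in the zone $cz_n$} if
\begin{equation}\label{md}
\begin{split}
\PP\{V_n>x\}&=[1-\Phi(x)](1+o(1)),\\
\PP\{V_n<-x\}&=\Phi(-x)(1+o(1))
\end{split}
\end{equation}
uniformly in $0\le x\le cz_n$. Let $\cF$ be the class of distributions with a bounded density and a bounded continuous $F^{-1}$. They satisfy (ii), and the central limit theorem holds for them at all trimming levels.

Call a set $\cN\subset\mathbb N$ {\it thin} if
\[
\sum_{j:\ \cN\cap[2^j,2^{j+1})\ne\emptyset}z_{2^j}^{-2}<\infty .
\]
Our main result says that the possible sets of exceptional sample sizes are exactly the thin sets.

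\begin{theorem}\label{t1}
Assume (i), (iii), (iv), and let $k_n=[n\alpha]$, $m_n=[n\beta]$.

(a) For every $F$ satisfying (ii) there is a thin set $\cN$ with the following property. For each $c>0$ and each $\ell_n\to\infty$, relations \eqref{md} hold for $T_n$ uniformly in $\ell_n\le x\le cz_n$, as $n\to\infty$ outside $\cN$. If $F^{-1}$ is continuous at $\alpha$ and $1-\beta$, one can take $\ell_n=0$.

(b) For every infinite thin set $\cN$ there is $F\in\cF$ such that, for each $c>0$,
\begin{equation}\label{blow}
\sup_{0\le x\le cz_n}\frac{\PP\{T_n>x\}}{1-\Phi(x)}\to\infty\qquad(n\to\infty,\ n\in\cN).
\end{equation}
Moreover, whatever the constants $A_n$, $B_n>0$ and $c>0$, there is no infinite subset of $\cN$ along which $(L_n-A_n)/B_n$ has normal tails in the zone $cz_n$.
\end{theorem}

Part (a) allows $F^{-1}$ to jump at the trimming levels. The restriction $x\ge\ell_n$ is there for this case.

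\begin{corollary}\label{c1}
In the setting of Theorem~\ref{t1}, the following are equivalent:

(1) for every $F$ satisfying (ii), with $F^{-1}$ continuous at $\alpha$ and $1-\beta$, the statistic $T_n$ has normal tails in the zone $z_n$ along some subsequence;

(2) $\sum_n 1/(nz_n^2)=\infty$.

\noindent For $z_n=\sqrt{\log n}$, the set $\cN$ in Theorem~\ref{t1}(a) has logarithmic density zero, that is, $\sum_{n\in\cN,\,n\le N}1/n=o(\log N)$.
\end{corollary}

Thus, after Studentization, the zones $c\sqrt{\log n}$ of \citet{g16a} are attained at almost all sample sizes with no rate of continuity. The zone $\sqrt{\log n}\,(\log\log n)^{1/2+\eps}$, $\eps>0$, can already be lost along every subsequence, both for $T_n$ and for all non-random normalizations.

\begin{remark}\label{r1}{\rm
Let $z_n=\sqrt{\log n}$. The set $\cN$ in Theorem~\ref{t1}(a) can be taken empty if, for $p=\alpha$ and $p=1-\beta$, the masses $\nu\{v:2^{-l-1}<|v-p|\le2^{-l}\}$ are eventually non-increasing in $l$. On the other hand, Studentization cannot be omitted: for some $F\in\cF$ the statistic $Z_n$ has normal tails in the zone $z_n$ along no subsequence.}
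\end{remark}

We next keep all sample sizes and the scale $\sigma$, and ask which levels must be omitted. Put $\zeta_n=z_n/\sqrt n$; this sequence decreases strictly to zero. Let $g(0)=0$ and $g(\zeta_n)=z_n^{-2}$, with linear interpolation between these points. Let $\Hg$ be the Hausdorff measure with gauge $g$. Thus $\Hg(E)$ is the limit, as $\eps\to0$, of the infimum of $\sum_l g(|I_l|)$ over countable covers of $E$ by intervals of length at most $\eps$. Define
\[
E_F=\Bigl\{p\in(0,1):\ \limsup_{t\downarrow0}\nu[p-t,p+t]/g(t)>0\Bigr\}.
\]

\begin{theorem}\label{t2}
Assume (i), (iii) and (iv).

(a) For every $F$, the set $E_F$ has $\sigma$-finite $\Hg$-measure. If (ii) holds, neither $\alpha$ nor $1-\beta$ lies in $E_F$, and $|\alpha_n-\alpha|+|\beta_n-\beta|=O(\zeta_n)$, then $Z_n$ and $T_n$ have normal tails in every zone $cz_n$.

(b) For every $E\subset(0,1/2)$ of $\sigma$-finite $\Hg$-measure there is $F\in\cF$ such that, for all $\alpha\in E$, $\beta\in(0,1/2)$ and $c>0$, the statistic $Z_n$ with $k_n=[n\alpha]$, $m_n=[n\beta]$ does not have normal tails in the zone $cz_n$.
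\end{theorem}

The second assertion of (a) is a routine sharpening, for positive $J$, of Theorem~1.1 of \citet{g16a}. Its interest lies in the matching converse (b).

\begin{corollary}\label{c2}
Assume (i), and let $c_{i,n}=c^0_{i,n}$, $\beta=\alpha$, $k_n=m_n=[n\alpha]$. Call $\alpha\in(0,1/2)$ exceptional for $F$ if (ii) holds but $Z_n$ does not have normal tails in the zone $z_n$. For $z_n=\sqrt{\log n}$, the set of exceptional levels can be uncountable, but it always has logarithmic capacity zero. For $z_n=n^{\gamma}$, $0<\gamma<1/6$, its largest possible Hausdorff dimension is $4\gamma/(1-2\gamma)$.
\end{corollary}

The third option is to move the ranks, and the centering $\mu_n$ with them. Let $w_n\to0$, $w_n\ge1/n$, and let $\mathcal W_n$ be the set of integer pairs $(k,m)$ with $|k/n-\alpha|\le w_n$ and $|m/n-\beta|\le w_n$.

\begin{theorem}\label{t3}
Assume (i) and (iii), and let (iv) hold for the ranks chosen.

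(a) Suppose that $\liminf w_n\sqrt n/z_n^3>0$. For every $F$ satisfying (ii) there are sets $\mathcal W_n'\subset\mathcal W_n$ with $\sharp\mathcal W_n'/\sharp\mathcal W_n\to1$ such that, for any choice of $(k_n,m_n)\in\mathcal W'_n$, the statistic $T_n$ has normal tails in every zone $cz_n$.

(b) Suppose that $\liminf w_n\sqrt n/z_n^3=0$. There are $F\in\cF$ and an infinite set $\cN$ such that both conclusions of Theorem~\ref{t1}(b) hold for any choice of $(k_n,m_n)\in\mathcal W_n$.
\end{theorem}

In particular, \eqref{old} can be exchanged for a displacement of the trimming fractions of order $(\log n)^{3/2}/\sqrt n$, and no smaller order suffices.

Our last result concerns normalization by the exact variance. It requires more of the coefficients than (iv).

\begin{theorem}\label{t4}
(a) Let all the conditions of Theorem~\ref{t2}(a) hold, let $\EE|X_1|^r<\infty$ for some $r>0$, and let $e_n=o(z_n^{-2})$. Then $n\Var(L_n)=\sigma^2+o(z_n^{-2})$, and $(L_n-\mu_n)/\sqrt{\Var(L_n)}$ has normal tails in every zone $cz_n$.

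(b) For every non-negative sequence $e_n=o(1/z_n)$ with $e_nz_n^2\not\to0$, there is an example with these values of $e_n$ in which all the other conditions of (a) hold and both conclusions fail, the second for every $c>0$.
\end{theorem}

\begin{remark}{\rm
Theorem~1.2 of \citet{g16a}, as stated in the arXiv version, asserts the second conclusion of (a) for $z_n=\sqrt{\log n}$ when $e_n=O((\log n)^{-1/2-\tilde\eps})$ with any $\tilde\eps>0$. Our example, with $e_n=(\log n)^{-1/2-\tilde\eps}$, satisfies all hypotheses of that theorem. Hence it is false for $\tilde\eps\le1/2$. In its proof the covariance term is bounded only by the square root of the variance of the remainder, which is not enough. Theorem~1.1 of that paper is not affected.}
\end{remark}

Section~2 develops the approximation, and Section~3 contains the proofs of the results above.

\section{Stochastic approximation for $L_n$}

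Write $p_1=\alpha$, $p_2=1-\beta$, $q_1=\alpha_n$ and $q_2=1-\beta_n$. Fix $\tau>0$ such that $4\tau<p_2-p_1$ and $H_0=[p_1-2\tau,p_2+2\tau]\subset(0,1)$. Constants $C$ do not depend on $n$, and $n$ is assumed large. All $O$ and $o$ estimates stated on an event are uniform on that event. The lemmas below also hold along subsequences.

We may take $X_i=F^{-1}(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$, with empirical distribution function $G_n$. Put
\[
D(v)=\sqrt n\,(v-G_n(v)),\quad \|D\|=\sup_v|D(v)|,\quad \xi_1=U_{k_n+1:n},\quad \xi_2=U_{n-m_n:n}.
\]
Then $|\xi_i-q_i|\le\|D\|/\sqrt n$, and
\begin{equation}\label{sign}
G_n(v)\le q_i\ \text{ for }v<\xi_i,\qquad G_n(v)\ge q_i\ \text{ for }v\ge\xi_i .
\end{equation}
For an interval $H\subset H_0$ let $S_n(H)=\int_HJD\,d\nu$. This is $n^{-1/2}$ times a sum of $n$ bounded centered i.i.d.\ variables, and its variance is $\sigma^2(H)$. Clearly
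\begin{equation}\label{lip}
\begin{split}
|S_n(H)-S_n(H')|&\le C\|D\|\,\nu(H\triangle H'),\\
|\sigma^2(H)-\sigma^2(H')|&\le C\,\nu(H\triangle H').
\end{split}
\end{equation}

We use three classical facts. The first is the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart},
\begin{equation}\label{dkw}
\PP\{\|D\|>y\}\le2e^{-2y^2}.
\end{equation}
The second is Cram\'er's theorem for arrays \citep{feller,saulis}. If the summands are i.i.d.\ in each row, centered and uniformly bounded, with variances bounded away from zero, then their standardized sum satisfies \eqref{md} uniformly in any range $|x|\le o(n^{1/6})$. The third follows from Mills' ratio:
\begin{equation}\label{mills}
\frac{1-\Phi(x+t)}{1-\Phi(x)}=\exp\{-(1+o(1))xt\},\qquad x\to\infty,\quad t=o(x).
\end{equation}

Integrals with respect to $\nu$ are oriented: $\int_a^b=-\int_b^a=\int_{[a,b)}$ for $a\le b$. We write $\langle a,b\rangle=[a\wedge b,a\vee b)$. Put $\Lambda(u)=\int_0^uJ(v)\,dv$ and
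\[
b_i(a)=\sqrt n\int_{q_i}^{a}[\Lambda(v)-\Lambda(q_i)]\,\nu(dv),\qquad
R_i(a)=\sqrt n\int_{a}^{\xi_i}[\Lambda(q_i)-\Lambda(G_n(v))]\,\nu(dv).
\]
By (i), \eqref{sign} and the monotonicity of $G_n$,
\begin{equation}\label{bR}
\begin{split}
0\le b_i(a)&\le C\sqrt n\int_{\langle q_i,a\rangle}|v-q_i|\,\nu(dv),\\
0\le R_i(a)&\le C\bigl(\|D\|+\sqrt n\,|a-q_i|\bigr)\,\nu\langle a,\xi_i\rangle .
\end{split}
\end{equation}

\begin{lemma}\label{l1}
On the event $\|D\|\le\tau\sqrt n$, simultaneously for all $a_1,a_2$ with $|a_i-p_i|\le2\tau$,
\begin{equation}\label{rep}
\begin{split}
Y_n={}&S_n([a_1,a_2))+b_1(a_1)-b_2(a_2)-R_1(a_1)+R_2(a_2)\\
&+O\bigl(\|D\|^2/\sqrt n+e_n\bigr).
\end{split}
\end{equation}
On the same event, $\hs^2=\sigma^2([\xi_1,\xi_2))+O(\|D\|/\sqrt n)$.
\end{lemma}

\noindent{\bf Proof.} On this event the retained order statistics lie in the bounded set $F^{-1}(H_0)$. Replacing $c_{i,n}$ by $c^0_{i,n}$ therefore changes $Y_n$ by $O(e_n)$, and we assume $c_{i,n}=c^0_{i,n}$. Let $K(u)=\Lambda(q_1\vee(u\wedge q_2))$. Integrating the identity
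\[
X_{\lceil nu\rceil:n}-F^{-1}(u)=\int\bigl(\mathbf 1\{G_n(v)<u\}-\mathbf 1\{v<u\}\bigr)\,\nu(dv)
\]
against $J(u)\,du$ over $(q_1,q_2)$ gives
\[
L_n-\mu_n=\int_{H_0}[K(v)-K(G_n(v))]\,\nu(dv),
\]
since the integrand vanishes outside $H_0$.

The function $K(v)$ equals $\Lambda(q_1)$, $\Lambda(v)$, $\Lambda(q_2)$ on three consecutive intervals with break points $q_1,q_2$. By \eqref{sign}, $K(G_n(v))$ equals $\Lambda(q_1)$, $\Lambda(G_n(v))$, $\Lambda(q_2)$ with break points $\xi_1,\xi_2$. Move the break points of both functions to $a_1,a_2$. This gives
\[
Y_n=\sqrt n\int_{a_1}^{a_2}[\Lambda(v)-\Lambda(G_n(v))]\,\nu(dv)+b_1(a_1)-b_2(a_2)-R_1(a_1)+R_2(a_2).
\]
By (i), $\sqrt n[\Lambda(v)-\Lambda(G_n(v))]=J(v)D(v)+O(\|D\|^2/\sqrt n)$, and \eqref{rep} follows.

Finally, $X_{i+1:n}-X_{i:n}=\nu\{v:G_n(v)=i/n\}$. So $\hs^2$ is the integral of $\Gamma(G_n(u),G_n(v))$ over $[\xi_1,\xi_2)^2$ with respect to $\nu\times\nu$, and $\Gamma$ is Lipschitz. $\square$

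\medskip
The choice $a_i=q_i$ suffices when $\nu$ has little mass near the trimming points.

\begin{lemma}\label{l2}
Let $y_n\to\infty$, $y_n=O(z_n)$, and suppose that for each $M>0$
\[
y_n^2\,\nu[q_i-My_n/\sqrt n,\ q_i+My_n/\sqrt n]\to0,\qquad i=1,2.
\]
Then $Y_n/\sigma([q_1,q_2))$ and $T_n$ have normal tails in every zone $cy_n$.
\end{lemma}

\noindent{\bf Proof.} By (i) and (ii), $\sigma([q_1,q_2))$ is bounded away from zero. By \eqref{dkw}, the event $\|D\|>cy_n$ has probability $o(1-\Phi(cy_n))$. Outside it, Lemma~\ref{l1} with $a_i=q_i$, together with \eqref{lip}, \eqref{bR} and $y_n^3=o(\sqrt n)$, gives
\[
Y_n=S_n([q_1,q_2))+o(1/y_n),\qquad \hs=\sigma([q_1,q_2))+o(y_n^{-2}).
\]
Now apply Cram\'er's theorem and \eqref{mills}. $\square$

\medskip
If $\nu\{p_1,p_2\}=0$, the hypothesis of Lemma~\ref{l2} holds for some slowly growing $y_n$. We thus recover the asymptotic normality of $Z_n$ and $T_n$ in this case.

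To go further, we locate $\xi_1$ and $\xi_2$ on the event of a deviation. In the next two lemmas $x=x_n\to\infty$, $x=O(z_n)$ and $h=x/\sqrt n$. An event is called {\it negligible} if its probability is $O(e^{-(1+\eps)x^2/2})$ for some $\eps>0$. Such a probability is $o(1-\Phi(x^*))$ whenever $x^*\sim x$. By \eqref{dkw}, the complement of
\[
\Omega=\{\|D\|\le x\}
\]
is negligible. For each of the four intervals $H$ with end points $p_1,p_2$, put
\[
\kappa_i(H)=\frac1{\sigma(H)}\int_H(p_i\wedge v-p_iv)J(v)\,\nu(dv).
\]
This is the covariance of $D(p_i)$ and $S_n(H)/\sigma(H)$. By (i), (ii) and the Schwarz inequality, $0<\kappa_i(H)\le1/2$.

\begin{lemma}\label{l3}
Fix one of these intervals $H$, an index $i$ and $\delta\in(0,1)$. Put $W=S_n(H)/\sigma(H)$ and $\kappa=\kappa_i(H)$. For any non-random $v_n\to p_i$, the event
\[
\{W>(1-\delta^2/4)x,\ \ |D(v_n)-\kappa x|\ge\delta x\}
\]
is negligible, and so is the same event with $(-W,-D)$ in place of $(W,D)$. The event $\{W>(1-\delta^2/4)x,\ |\xi_i-q_i-\kappa h|>\delta h\}$ is also negligible.
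\end{lemma}

\noindent{\bf Proof.} The variables $W_\pm=W\pm\delta(D(v_n)-\kappa W)$ are normalized sums of bounded centered i.i.d.\ variables. Their variances tend to
\[
1+\delta^2\bigl(p_i(1-p_i)-\kappa^2\bigr)\in[1,\,1+\delta^2/4].
\]
If $W>(1-\delta^2/4)x$ and $\pm(D(v_n)-\kappa x)\ge\delta x$, then
\[
W_\pm\ge(1\mp\delta\kappa)(1-\delta^2/4)x\pm\delta\kappa x+\delta^2x>(1+\delta^2/2)x .
\]
By Cram\'er's theorem this event is negligible. The same argument applies to $(-W,-D)$.

For the last assertion put $v^\pm=q_i+(\kappa\pm\delta)h$. By \eqref{sign}, $\xi_i>v^+$ implies $D(v^+)\ge(\kappa+\delta)x$, and $\xi_i<v^-$ implies $D(v^-)\le(\kappa-\delta)x$. $\square$

\medskip
Let $H_+=(p_1,p_2]$ and $\kappa_i=\kappa_i(H_+)$. The next lemma requires $\nu$ to be small only near the displaced points $q_i+\kappa_ih$. The mass closer to $q_i$ enters through an explicit shift and scale.

\begin{lemma}\label{l4}
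Suppose that either $\nu\{p_1,p_2\}=0$, or $|q_i-p_i|\le1/n$ for $i=1,2$. Put $a_i=q_i+\kappa_ih$, and assume that for some $\delta>0$
\begin{equation}\label{gap}
x^2\,\nu[a_i-\delta h,\,a_i+\delta h]\to0,\qquad i=1,2.
\end{equation}
Let $s=\sigma([a_1,a_2))$ and $b=b_1(a_1)-b_2(a_2)$. Then $s\to\sigma(H_+)$, $b=o(x)$, and
\begin{equation}\label{tailT}
\PP\{T_n>x\}\sim1-\Phi(x-b/s).
\end{equation}
If $\nu\{p_1,p_2\}=0$, then for every sequence $u\sim\sigma x$ we also have
\begin{equation}\label{tailY}
\PP\{Y_n>u\}\sim1-\Phi\bigl((u-b)/s\bigr).
\end{equation}
\end{lemma}

\noindent{\bf Proof.} We may assume that $\delta<\kappa_i(H)/2$ for both $i$ and all four $H$. The $\nu$-mass of a shrinking punctured neighbourhood of $p_i$ tends to zero. Under the second alternative of the hypothesis, $a_i>p_i$, and an atom at $p_i$ contributes only $O(n^{-1/2})$ to $b_i$. Hence under either alternative $\nu([a_1,a_2)\triangle H_+)\to0$, and
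\begin{equation}\label{bo}
b_i(a)=o(x)\quad\text{uniformly in }|a-q_i|\le h .
\end{equation}
This proves the claims about $s$ and $b$.

Let $\cE=\{|\xi_i-a_i|\le\delta h,\ i=1,2\}$, $W^*=S_n([a_1,a_2))/s$ and $x^*=x-b/s$. On $\Omega\cap\cE$, Lemma~\ref{l1} and \eqref{lip}, \eqref{bR}, \eqref{gap} give
\[
Y_n=sW^*+b+o(1/x),\qquad \hs=s+o(x^{-2}).
\]
So there is a non-random $\eps_n=o(1/x)$ such that, on $\Omega\cap\cE$,
\[
W^*>x^*+\eps_n\ \Longrightarrow\ T_n>x\ \Longrightarrow\ W^*>x^*-\eps_n .
\]
By Cram\'er's theorem and \eqref{mills}, both outer events have probability asymptotic to $1-\Phi(x^*)$. It remains to show that $\{W^*>x^*+\eps_n\}$ and $\{T_n>x\}$ have negligible intersections with $\Omega\setminus\cE$.

For the first event this follows from Lemma~\ref{l3}, since $W^*=S_n(H_+)/\sigma(H_+)+o(x)$ on $\Omega$.

For the second, let $\widehat H$ be the random interval with end points $p_1,p_2$ which contains $p_1$ exactly when $\xi_1\le p_1$, and $p_2$ exactly when $\xi_2>p_2$. On $\Omega$ we have $\nu([\xi_1,\xi_2)\triangle\widehat H)=o(1)$. Apply Lemma~\ref{l1} at the points $\xi_1,\xi_2$, where $R_1$ and $R_2$ vanish. With \eqref{bo} this gives, on $\Omega$,
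\begin{equation}\label{rough}
Y_n=S_n(\widehat H)+o(x),\qquad \hs=\sigma(\widehat H)+o(1).
\end{equation}
Thus $T_n>x$ implies $S_n(\widehat H)/\sigma(\widehat H)>(1-\delta^2/4)x$. Apply Lemma~\ref{l3} to each of the four possible values of $\widehat H$. Outside a negligible event we obtain
\[
|\xi_i-q_i-\kappa_i(\widehat H)h|\le\delta h,\qquad i=1,2.
\]
Under the first alternative, $\kappa_i(\widehat H)=\kappa_i$. Under the second, these inequalities force $\xi_i\ge q_i+\delta h>p_i$, so that $\widehat H=H_+$. In both cases $\cE$ occurs, and \eqref{tailT} is proved.

If $\nu\{p_1,p_2\}=0$, then $\sigma(\widehat H)=\sigma$ in \eqref{rough}. The same proof then applies to the event $\{Y_n>u\}$, with $x^*=(u-b)/s\sim x$. $\square$

\medskip
Our last lemma describes a configuration of $\nu$ that rules out normal tails: a heavy piece between two almost empty intervals.

\begin{lemma}\label{l5}
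Let $\nu$ have no atoms and coincide with Lebesgue measure near $p_2$. Suppose that along an infinite set $\cN$ there are $y=y_n\to\infty$ with $y=o(z_n)$, and points $a',a''$ depending on $n$, such that, with $t=y/\sqrt n$,
\begin{equation}\label{comb}
\begin{gathered}
q_1+t\le a'<a''\le q_1+3t,\qquad y^2\nu[a',a'')\to\infty,\\
y^2\nu[a-t/10,\,a+t/10]\to0\quad\text{for }a=a',a''.
\end{gathered}
\end{equation}
Then both conclusions of Theorem~\ref{t1}(b) hold.
\end{lemma}

\noindent{\bf Proof.} Let $a$ be one of the four points $a'$, $a'+t/20$, $a''$, $a''+t/20$. Put $x(a)=\sqrt n(a-q_1)/\kappa_1$; this is of exact order $y$. Lemma~\ref{l4} applies with $x=x(a)$, $a_1=a$ and $\delta=\kappa_1/80$. Indeed, \eqref{gap} holds for $i=1$ by \eqref{comb}, and for $i=2$ because $y^2t\to0$. Denote the resulting shift and scale by $b(a)$ and $s(a)$.

We have $b_2(a_2)=O(\sqrt n\,t^2)=o(1/y)$, while
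\[
b_1(a'')\ge b_1(a'')-b_1(a')\ge(\min J)\,y\,\nu[a',a'').
\]
Therefore
\begin{equation}\label{jump}
y\,b(a'')\to\infty,\qquad y\,[b(a'')-b(a')]\to\infty .
\end{equation}
The first relation, with \eqref{tailT} and \eqref{mills} at $x=x(a'')=o(z_n)$, gives \eqref{blow}.

Suppose that the second conclusion is false. After renaming the constants, we have $\PP\{Y_n>A_n+B_nx\}\sim1-\Phi(x)$ uniformly in $0\le x\le cz_n$, along an infinite subset of $\cN$. Since $Y_n/\sigma$ is asymptotically standard normal, the values $x=0$ and $x=1$ show that $A_n\to0$ and $B_n\to\sigma$. Then \eqref{tailY} and \eqref{mills} give, at each of the four points,
\begin{equation}\label{line}
A_n+B_nx(a)=b(a)+s(a)x(a)+o(1/y).
\end{equation}
Let $a$ be $a'$ or $a''$. Passing from $a$ to $a+t/20$ changes $x(a)$ by $y/(20\kappa_1)$. By \eqref{comb}, it changes $b(a)$ by $o(1/y)$ and $s(a)$ by $o(y^{-2})$. Subtracting the two instances of \eqref{line} gives $B_n=s(a)+o(y^{-2})$, and hence $A_n=b(a)+o(1/y)$. As this holds for both $a'$ and $a''$, it contradicts \eqref{jump}. $\square$

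\begin{remark}{\rm
The integral formula for $L_n-\mu_n$ in the proof of Lemma~\ref{l1} is classical \citep{boos}. Approximation by statistics of Winsorized observations is the method of \citet{gh} and \citet{g16a,g17}, and Lemma~\ref{l2} is a variant of their argument. There the Winsorization takes place at the trimming levels. The additional step here is to move it to the points found in Lemma~\ref{l3}.}
\end{remark}

\section{Proofs}

In the proofs of Theorems~\ref{t1}(b), \ref{t2}(b) and~\ref{t3}(b), $\nu$ is Lebesgue measure plus a finite measure without atoms, and $F^{-1}(u)=\nu(0,u)$. Then $F^{-1}$ is bounded and continuous and $F$ is Lipschitz, so $F\in\cF$.

\medskip
\noindent{\bf Proof of Theorem~\ref{t1}.} (a) For $t>0$ put
\[
\rho(t)=\sum_{i=1}^2\int_{H_0\cap[p_i-t,\,p_i+t]}\frac{|v-p_i|}{t}\,\nu(dv).
\]
The function $t\rho(t)$ is non-decreasing. We first show that the conclusions of (a), for a given $c$, hold along any subsequence on which
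\begin{equation}\label{good}
z_n^2\,\rho(c\zeta_n)\to0 .
\end{equation}
Replacing $X_i$ by $-X_i$ and reversing the weights turns $T_n$ into $-T_n$ and leaves $\rho$ unchanged. So it is enough to treat the right tail.

Take any $x\to\infty$ with $x\le cz_n$, and let $h=x/\sqrt n$. Monotonicity gives $x^2\rho(h)\le c^2z_n^2\rho(c\zeta_n)\to0$. With $\delta=(\kappa_1\wedge\kappa_2)/2$, the interval in \eqref{gap} lies in $[p_i+\kappa_ih/3,\,p_i+h]$. Its mass is therefore at most $3\rho(h)/\kappa_i$, and \eqref{gap} holds. By \eqref{bR},
\[
|b|\le Cx\rho(h)+Cn^{-1/2}=o(1/x).
\]
Lemma~\ref{l4} and \eqref{mills} give $\PP\{T_n>x\}\sim1-\Phi(x)$. Since the sequence $x$ was arbitrary, this is uniform in $\ell_n\le x\le cz_n$. If $F^{-1}$ is continuous at $p_1$ and $p_2$, bounded sequences $x$ are covered by asymptotic normality, and the range extends to $0\le x\le cz_n$.

It remains to obtain \eqref{good} outside a thin set. By (iii),
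\[
2^{-1/2}\zeta_n\le\zeta_{2n}\le2^{-1/3}\zeta_n .
\]
Summing a geometric series under the integral sign, we get for every $c>0$
\begin{equation}\label{sum}
\sum_{j\ge0}\rho(c\zeta_{2^j})=\sum_{i=1}^2\int_{H_0}\ \sum_{j:\ c\zeta_{2^j}\ge|v-p_i|}\frac{|v-p_i|}{c\zeta_{2^j}}\ \nu(dv)\le\frac{2\nu(H_0)}{1-2^{-1/3}} .
\end{equation}
Hence the numbers $r_j=\sum_{c=1}^\infty2^{-c}\rho(c\zeta_{2^j})$ are summable. Choose positive $M_j\to\infty$ with $\sum M_jr_j<\infty$. Let $\cN$ be the union of the blocks $[2^j,2^{j+1})\cap\mathbb N$ for which $z_{2^j}^{-2}<M_jr_j$. This set is thin. If $n$ lies in any other block $[2^j,2^{j+1})$ and $c$ is a positive integer, then
\[
z_n^2\rho(c\zeta_n)\le2^{1/3}z_{2^j}^2\cdot\sqrt2\,\rho(c\zeta_{2^j})\le2^{c+1}/M_j\to0 .
\]

(b) Let $\mathcal J$ be the set of $j$ for which $[2^j,2^{j+1})$ meets $\cN$. Choose positive $M_j\to\infty$ with $\sum_{j\in\mathcal J}M_j^3z_{2^j}^{-2}<\infty$. In particular, $z_{2^j}/M_j\to\infty$ along $\mathcal J$. Let $t_j$ be the integer power of $2$ with $t_j\le\zeta_{2^j}/M_j<2t_j$. For each $j\in\mathcal J$ with $2t_j<\tau$, spread the mass $M_j^3z_{2^j}^{-2}$ uniformly over
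\[
[\alpha+4t_j/3,\ \alpha+5t_j/3].
\]
Let $\nu$ be the sum of these measures and Lebesgue measure.

For $n\in\cN\cap[2^j,2^{j+1})$ take $t=t_j$, $a'=\alpha+t$ and $a''=\alpha+2t$. Then $y=t\sqrt n$ is of exact order $z_n/M_j$, so $y\to\infty$ and $y=o(z_n)$. The first condition in \eqref{comb} holds because $0\le\alpha-q_1<1/n$. The second holds because $y^2\nu[a',a'')\ge M_j/C$. All the numbers $t_j$ are powers of $2$, so none of the added mass lies within distance $t/10$ of $a'$ or $a''$. The third condition thus reduces to $y^2t\to0$, which is true. Lemma~\ref{l5} completes the proof. $\square$

\medskip
\noindent{\bf Proof of Corollary~\ref{c1}.} By Cauchy's condensation test, $\mathbb N$ is thin exactly when $\sum1/(nz_n^2)<\infty$. In that case apply Theorem~\ref{t1}(b) with $\cN=\mathbb N$. Otherwise every thin set has an infinite complement, and Theorem~\ref{t1}(a) applies.

For $z_n=\sqrt{\log n}$, the indices $j\ge1$ of the blocks meeting a thin set satisfy $\sum1/j<\infty$. By Kronecker's lemma they have density zero. Each block contributes at most $1$ to $\sum 1/n$, which gives the last assertion. $\square$

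\medskip
\noindent{\bf Proof of Theorem~\ref{t2}.} The measure-theoretic steps are standard density arguments, going back to \citet{rt}; we include them for completeness. If $\zeta_{n+1}\le t\le\zeta_n$, then (iii) gives $t/2\ge\zeta_{8(n+1)}\ge\zeta_{16n}$. Hence
\begin{equation}\label{doub}
g(t/2)\ge z_{16n}^{-2}\ge16^{-1/3}z_n^{-2}\ge g(t)/3 .
\end{equation}

(a) The set $E_F$ is the union over integers $r\ge2$ of the sets $E_r$ of those $p\in[1/r,1-1/r]$ at which the upper limit defining $E_F$ exceeds $1/r$. Let $\eps$ be small. By Vitali's covering lemma there are disjoint intervals of half-lengths $t_l\le\eps$ and $\nu$-masses at least $g(t_l)/r$ whose fivefold enlargements cover $E_r$. By \eqref{doub},
\[
\sum_lg(10t_l)\le81\,r\,\nu\bigl[1/(2r),\,1-1/(2r)\bigr].
\]
Thus $\Hg(E_r)<\infty$.

If $p_1,p_2\notin E_F$, then \eqref{doub} gives $\nu[p_i-M\zeta_n,p_i+M\zeta_n]=o(z_n^{-2})$ for each $M$. Since $|q_i-p_i|=O(\zeta_n)$, Lemma~\ref{l2} applies with $y_n=z_n$. Also $\sigma([q_1,q_2))=\sigma+o(z_n^{-2})$ by \eqref{lip}, so \eqref{mills} allows us to pass to $Z_n$.

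(b) We first construct a finite measure $\lambda$ on $[0,1/2]$, without atoms, such that
\begin{equation}\label{dens}
\limsup_{t\downarrow0}\lambda[p-t,p+t]/g(t)>0\quad\text{for all }p\in E .
\end{equation}
Countably many such measures can be added with small weights, so we may assume that $\Hg(E)<\infty$. By Borel regularity we may also assume that $E$ is a Borel set.

Let $\lambda_1$ be the restriction of $\Hg$ to $E$. For large integers $r$, let $E^r$ be the set of $p\in E$ with $\lambda_1[p-t,p+t]\le g(t)/2$ for all $t\le1/r$. It is relatively closed in $E$. Every interval $I$ of length at most $1/r$ that meets $E^r$ has $\lambda_1(I)\le g(|I|)/2$. Therefore $\Hg(E^r)=\lambda_1(E^r)\le\Hg(E^r)/2$, and $\Hg(E^r)=0$. So $\lambda_1$ satisfies \eqref{dens} outside the $\Hg$-null set $E^*=\bigcup_rE^r$.

For each large $r$, cover $E^*$ by intervals $I_{r,l}\subset[0,1/2]$ of positive length at most $1/r$, with $\sum_lg(|I_{r,l}|)\le2^{-r}$. Let $\lambda_2$ spread the mass $g(|I_{r,l}|)$ uniformly over $I_{r,l}$, for all $r$ and $l$. Then $\lambda=\lambda_1+\lambda_2$ satisfies \eqref{dens}.

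Let $\nu$ be Lebesgue measure plus $\lambda$. Fix $\alpha\in E$, $\beta<1/2$ and $c>0$. Put $x=cz_n$, $h=x/\sqrt n$, $\kappa=\kappa_1$ and $t=\kappa h/2$. By \eqref{dens}, \eqref{doub} and $\zeta_{n+1}\ge\zeta_n/2$, there is $\theta>0$ such that one of the inequalities
\begin{equation}\label{side}
x^2\nu[\alpha,\alpha+t)\ge\theta,\qquad x^2\nu[\alpha-t,\alpha)\ge\theta
\end{equation}
holds along a subsequence. Apply Lemma~\ref{l1} with $a_i=p_i$. Here $b_i(p_i)=O(n^{-1/2})$. Since $\nu$ is Lebesgue measure near $p_2$, we have $R_2(p_2)=O(xh)=o(1/x)$ on $\Omega$. Writing $W=S_n(H_+)/\sigma$, we obtain on $\Omega$
\[
Z_n=W-R_1(\alpha)/\sigma+o(1/x),\qquad R_1(\alpha)\ge0 .
\]

Suppose that the first inequality in \eqref{side} holds. On $\Omega$, the event $Z_n>x$ implies $W>x-1$. By Lemma~\ref{l3} with $\delta=\kappa/4$, this in turn implies $D(\alpha+t)\ge3\kappa x/4$, outside a negligible event. Then $G_n(v)\le q_1-\kappa h/5$ for all $v\le\alpha+t$. Hence $\xi_1>\alpha+t$ and $R_1(\alpha)/\sigma\ge2\theta'/x$, where $\theta'=\theta\kappa\min J/(10\sigma)$. It follows that
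\[
\PP\{Z_n>x\}\le\PP\{W>x+\theta'/x\}+o(1-\Phi(x))=(e^{-\theta'}+o(1))[1-\Phi(x)].
\]

Suppose that the second inequality holds. Outside a negligible event, $W<-x+1$ implies $D(\alpha-t)\le-3\kappa x/4$. Then $G_n(v)\ge q_1+\kappa h/5$ for all $v\ge\alpha-t$. Hence $\xi_1\le\alpha-t$, and again $R_1(\alpha)/\sigma\ge2\theta'/x$. It follows that
\[
\PP\{Z_n<-x\}\ge\PP\{W<-x+\theta'/x\}-o(\Phi(-x))=(e^{\theta'}+o(1))\Phi(-x).
\]
In both cases \eqref{md} fails. $\square$

\medskip
\noindent{\bf Proof of Corollary~\ref{c2}.} The exceptional levels lie in $E_F\cup(1-E_F)$. For $z_n=n^\gamma$, the gauge $g(t)$ is of exact order $t^d$, where $d=4\gamma/(1-2\gamma)<1$. Theorem~\ref{t2}(a) bounds the dimension by $d$. Theorem~\ref{t2}(b), applied to a self-similar Cantor set of dimension $d$, shows that $d$ is attained.

For $z_n=\sqrt{\log n}$, the gauge is of exact order $1/\log(1/t)$. Theorem~\ref{t2}(b) applies to any Cantor set of $\Hg$-measure zero. If $\log(1/|v-p|)$ is $\nu$-integrable near $p$, then $\nu[p-t,p+t]\log(1/t)\to0$, and so $p\notin E_F$. Thus $E_F$ is covered by countably many sets on each of which the logarithmic potential of a finite measure is infinite. Such sets have capacity zero. $\square$

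\medskip
\noindent{\bf Proof of Remark~\ref{r1}.} A summable non-increasing sequence is $o(1/l)$. So for $2^{-l-1}<t\le2^{-l}$ we have $\rho(t)\le\sum_{r\ge l}2^{l+1-r}o(1/r)=o(1/l)$. Hence \eqref{good} holds along all $n$, for every $c$.

For the second claim, let $\nu$ be Lebesgue measure plus a finite measure $\lambda$ without atoms, supported near $\alpha$, with $\lambda[\alpha,\alpha+t)=g(t)$ for small $t$. By \eqref{doub}, the first inequality in \eqref{side} holds for all large $n$. The upper bound on $\PP\{Z_n>x\}$ derived from it then holds for all large $n$ as well. $\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{t3}.} (a) We have $\zeta_n/w_n\le Cz_n^{-2}$, and
\[
\eps_n:=\sum_{i=1}^2\nu\bigl([p_i-2w_n,p_i+2w_n]\setminus\{p_i\}\bigr)\to0 .
\]
Choose $M_n\to\infty$ with $M_n^2\eps_n\to0$ and $M_n=o(z_n^2)$. Draw $(k_n,m_n)$ uniformly from $\mathcal W_n$, and put $I_i=[q_i-M_n\zeta_n,\,q_i+M_n\zeta_n]$. Then $I_i\subset[p_i-2w_n,p_i+2w_n]$.

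Any given point belongs to $I_i$ with probability at most $3M_n\zeta_n/w_n\le CM_nz_n^{-2}$. In particular, $p_i\notin I_i$ with probability tending to one. By Fubini's theorem and Markov's inequality, $\nu(I_i\setminus\{p_i\})$ exceeds $1/(M_nz_n^2)$ with probability at most $CM_n^2\eps_n\to0$. Let $\mathcal W_n'$ consist of the pairs for which $\nu(I_i)\le1/(M_nz_n^2)$, $i=1,2$. These pairs form a proportion of $\mathcal W_n$ tending to one, and Lemma~\ref{l2} applies to them with $y_n=z_n$.

(b) Pass to a subsequence on which $w_n\sqrt n/z_n^3\to0$. Along it choose $y_n\to\infty$ with $y_n=o(z_n)$ and $w_n\sqrt n/y_n^3\to0$, and put $t_n=y_n/\sqrt n$. Let $\lambda_n$ spread the mass $M_ny_n^{-2}$ uniformly over each of the intervals
\[
[\alpha+(r+1/3)t_n,\ \alpha+(r+2/3)t_n],\qquad r\in\mathbb Z,\quad|r|\le w_n/t_n+2 .
\]
Its total mass is at most $M_n(2w_n\sqrt n/y_n^3+5/y_n^2)$. We let $M_n\to\infty$ so slowly that this tends to zero.

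Since also $y_n^2t_n\to0$, we can choose $n_1<n_2<\dots$ inductively with the following properties.
\begin{itemize}
\item We have $y_{n_j}\ge1$, and $\lambda_{n_j}$ is supported in $(\alpha-\tau,\alpha+\tau)$.
\item The total mass of $\lambda_{n_j}$ is at most $2^{-j}y_{n_i}^{-2}$ for all $i<j$.
\item The density of Lebesgue measure plus $\sum_{i<j}\lambda_{n_i}$ is at most $1/(jy_{n_j}^2t_{n_j})$.
\end{itemize}
Let $\nu$ be Lebesgue measure plus $\sum_j\lambda_{n_j}$, and let $\cN=\{n_1,n_2,\dots\}$.

Take $n=n_j$ and any $(k_n,m_n)\in\mathcal W_n$. Let $a'$ be the least point of $\alpha+t_n\mathbb Z$ with $a'\ge q_1+t_n$, and let $a''=a'+t_n$. Then $a''\le q_1+3t_n$ and $y_n^2\nu[a',a'')\ge M_n$. The measure $\lambda_n$ has no mass within distance $t_n/10$ of $a'$ or $a''$. Hence the last quantity in \eqref{comb} is at most $1/j+2^{-j}$, and Lemma~\ref{l5} applies. $\square$

\medskip
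\noindent{\bf Proof of Theorem~\ref{t4}.} (a) Put $N_n=Y_n-S_n([q_1,q_2))$. We show that $\EE N_n^2=o(z_n^{-4})$ by splitting according to the size of $\|D\|$. All moments of $\|D\|$ are bounded, by \eqref{dkw}.

On the event $\|D\|\le z_n$, Lemma~\ref{l1} with $a_i=q_i$ and \eqref{bR} give
\[
|N_n|\le o(z_n^{-2})\|D\|+C\|D\|^2/\sqrt n+Ce_n .
\]
This event contributes $o(z_n^{-4})$. On the event $z_n<\|D\|\le\tau\sqrt n$, the same lemma gives $|N_n|\le C\|D\|$. By the Schwarz inequality and \eqref{dkw}, its contribution is $O(e^{-z_n^2})$.

The remaining event has probability at most $2e^{-2\tau^2n}$. Under the moment assumption, the fourth moments of $X_{k_n+1:n}$ and $X_{n-m_n:n}$ are bounded for large $n$ \citep[Theorem~1]{g95}. Hence $\EE N_n^4=O(n^2)$, and this event contributes an exponentially small amount.

By the triangle inequality in $L^2$,
\[
\sqrt{n\Var(L_n)}=\sigma([q_1,q_2))+o(z_n^{-2})=\sigma+o(z_n^{-2}).
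\]
Theorem~\ref{t2}(a) and \eqref{mills} now give the second conclusion.

(b) Let $X_i=\pm1$ with equal probabilities, $J\equiv1$, $\alpha=\beta=1/4$ and $k_n=m_n=[n/4]$. Then $\nu$ is a point mass of size $2$ at $1/2$, so $E_F=\{1/2\}$, $\mu_n=0$ and $\sigma=1$. Put $l=\lceil n/2\rceil$, $c_{l,n}=1+e_n\sqrt n$, and $c_{i,n}=1$ for $i\ne l$. Let $W=n^{-1/2}\sum_{i=1}^nX_i$.

If each sign occurs at least $k_n$ times, the trimmed observations cancel and $Y_n=W+e_nX_{l:n}$. The opposite event has probability at most $2e^{-n/8}$, and on it the two sides differ by at most $\sqrt n$. Since $WX_{l:n}=|W|$ and $\EE|W|\to\sqrt{2/\pi}$,
\[
n\Var(L_n)=1+\bigl(2\sqrt{2/\pi}+o(1)\bigr)e_n+o(1/n).
\]
So the first conclusion of (a) fails. Condition (iv) holds, and $Z_n$ has normal tails in every zone $cz_n$ by Theorem~\ref{t2}(a). Therefore \eqref{mills} gives
\[
\frac{\PP\{(L_n-\mu_n)/\sqrt{\Var(L_n)}>cz_n\}}{1-\Phi(cz_n)}
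=\exp\Bigl\{-\bigl(\sqrt{2/\pi}+o(1)\bigr)c^2e_nz_n^2+o(1)\Bigr\},
\]
which does not tend to one. $\square$

\end{document}
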